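# Exact inference in a semiparametric contaminated regression model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a linear regression with unknown noise distribution, in which an unknown fraction of the responses is replaced by draws from a known law. We ask whether the mixing proportion has a confidence set with exactly the nominal coverage, for every sample size, design, line and noise. The answer is positive. It rests on an identity between four observations that expresses the proportion through a ratio of expectations of bounded statistics. This identity belongs to a family which we prove to be complete, in the sense that it determines the tangent space of the model. It follows that the proportion and the slope have randomized confidence sets that are exact and asymptotically equal to the efficient Wald intervals. For symmetric noise, so do the intercept and the values of the characteristic function of the noise. Finally we identify two limits of this phenomenon. Every exact test of the proportion is trivial when the contaminating law is unknown, and every exact test of a value of the noise distribution function is trivial even when that law is known.

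## 1 Introduction

Let $Z_i=(X_i,Y_i)$, $i=1,\dots,n$, be independent and identically distributed (iid) observations generated by

$$
Y_i=\begin{cases}\varepsilon_i^{[0]}&\text{if }U_i=0,\\ \alpha+\beta X_i+\varepsilon_i^{[1]}&\text{if }U_i=1.\end{cases}\tag{1}
$$

The label $U_i$ is an unobserved Bernoulli variable with parameter $p$. The variables $X_i$, $\varepsilon_i^{[0]}$, $\varepsilon_i^{[1]}$ have laws $H$, $F_0$, $F$, and all four variables are independent. Only $F_0$ is known.

This model was proposed by Vandekerkhove [19], motivated by the ChIP-chip model of [14], where $p$ is the proportion of enriched probes. He estimates the parameters by making the residuals as symmetric as possible once the known component is removed. Bordes, Kojadinovic and Vandekerkhove [3] then obtained asymptotically normal moment estimators, without symmetry but with eight moments on the design; see also [9] for mixtures of several unknown regressions. The resulting confidence statements are asymptotic and pointwise. They give no guarantee near $\beta=0$, where $p$ may cease to be identifiable.

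Finite-sample results exist for neighbouring problems. Without a covariate, Patra and Sen [17] give a lower confidence bound for $p$. Without contamination, Lei and Bickel [12] test a regression coefficient exactly. Xie, Gao and Lafferty [20] give rate-optimal intervals for a coefficient when the noise is contaminated. Exactness and efficiency are classically reconciled by ranks and signs, see [7]. For the proportion in model (1), however, the nuisance includes a line on which only some of the points lie, and we know of no earlier exact procedure.

In this work we show that exact inference on each Euclidean parameter is possible and has no asymptotic cost (Theorem 3.2). The core of the argument is an explicit family of identities satisfied by the model, and the proof that this family loses no information (Theorem 3.1). We also show what the defining assumption of the model provides. Knowledge of $F_0$ is not needed to estimate $p$ at the rate $\sqrt n$, but without it exact inference on $p$ is impossible (Theorem 4.1).

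Several of our tools are borrowed. The algebraic view of similar tests goes back to Linnik [13]. Linear forms of the responses with matching regression parts are used in [12], and products over independent copies are used to handle nuisance parameters in [2]. We combine estimating equations by regularized weighting, as in [4]; see also [5]. To pass from bounded centered variables to an exact test, we hedge a Gaussian rejection probability, following Shafer and Vovk [18] and Martinez-Taboada and Ramdas [15], with the quadratic variation clock of Bick [1]. For the mean of a bounded variable, an exact and efficient interval is given by Orabona [16].

Section 2 presents the identities and the confidence sets. Section 3 deals with identifiability, completeness and efficiency, and Section 4 with the two impossibility results. The technical proofs are collected in Section 5.

## 2 Inference method

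We write $q=1-p\in[0,1]$, $\theta=(\alpha,\beta)$ and, as in [19], $\theta\odot x=\alpha+\beta x$. The characteristic functions of $F$ and $F_0$ are $\varphi$ and $\varphi_0$. Two versions of the model are treated together.

- **Model S**, which is that of [19]: $F$ is symmetric about zero. We put $V=\mathbb R^2$ and $\Sigma=\{-1,1\}$.
- **Model A**: $F$ is arbitrary and absorbs the intercept. We put $V=\{0\}\times\mathbb R$ and $\Sigma=\{1\}$.

In both, $\theta$ ranges over a compact set $\Phi\subset V$. The parameter of interest $\gamma$ is one of the following.

(a) $\gamma=q$.

(b) $\gamma=\tan(\theta\cdot v/2)$, where $v\in V\setminus\{0\}$ is scaled so that $|\theta\cdot v|<\pi$ on $\Phi$. Up to a smooth increasing change of scale, this covers $\beta$ and, in Model S, $\alpha$ and every ordinate of the line.

(c) $\gamma=\varphi(t_0)$ with $t_0\ne0$, in Model S.

We fix a compact interval $\Gamma$ whose interior contains all possible values of $\gamma$. The symbol $E(\cdot\,|x)$ denotes expectation with the design points fixed.

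**Definition 2.1.** A *kernel* is a bounded real Borel function of finitely many observations. Two kernels $(A,B)$ form a *Fieller pair* for $\gamma$ (after [6]) if $E(A-\gamma B\,|x)=0$ for all design points and all values of $(p,\theta,F)$.

*The four-point identity.* Let $D_\lambda(u,y)=e^{iuy}-\lambda\varphi_0(u)$. Then

$$
E(D_q(u,Y)\,|x)=p\,\varphi(u)\,e^{iu\,\theta\odot x}.\tag{2}
$$

In [19] the last factor is removed by the $\theta$-transformation $Y-\theta\odot X$, which requires a trial value of $\theta$. We instead make the phases of several observations cancel. Take four observations $(x_j,y_j)$, $(x'_j,y'_j)$, $j=1,2$, and frequencies such that

$$
u_1(x_1-x_1')+u_2(x_2-x_2')=0.
$$

By (2), the products $D_q(u_1,Y_1)D_q(u_2,Y_2)$ and $D_q(u_1,Y_1')D_q(u_2,Y_2')$ have the same conditional mean. The term in $q^2$ disappears from their difference, so that

$$
E(A\,|x)=q\,E(B\,|x),\tag{3}
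$$

where

$$
\begin{aligned}
A&=e^{i(u_1y_1+u_2y_2)}-e^{i(u_1y_1'+u_2y_2')},\\
B&=\varphi_0(u_2)\big(e^{iu_1y_1}-e^{iu_1y_1'}\big)+\varphi_0(u_1)\big(e^{iu_2y_2}-e^{iu_2y_2'}\big).
\end{aligned}
$$

Neither $\theta$ nor $F$ enters $A$ and $B$.

*The general identities.* Take now $2r$ observations, signs $\sigma_j\in\Sigma$ and frequencies $u_j$, for $j=1,\dots,r$. Put

$$
w_j=(1,x_j)-\sigma_j(1,x_j')\in V,\qquad \Pi_\lambda=\prod_jD_\lambda(u_j,y_j),\qquad \Pi'_\lambda=\prod_jD_\lambda(\sigma_ju_j,y_j').
$$

Since $\varphi(\sigma_ju_j)=\varphi(u_j)$, relation (2) gives

$$
E(\Pi_q|x)=e^{i\theta\cdot\sum_j u_jw_j}E(\Pi'_q|x),\qquad |E(\Pi'_q|x)|=p^r\prod_j|\varphi(u_j)|.\tag{4}
$$

Hence $E(K_q-\gamma L_q\,|x)=0$ in each line of the following table. The last line uses one more observation $(x_0,y_0)$.

| Type | Constraint | $K_\lambda$ | $L_\lambda$ |
|---|---|---|---|
| balanced | $\sum u_jw_j=0$ | $\Pi_\lambda-\Pi'_\lambda$ | $0$ |
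| (b) | $\sum u_jw_j=v$ | $\Pi_\lambda-\Pi'_\lambda$ | $i(\Pi_\lambda+\Pi'_\lambda)$ |
| (c) | $\sum u_jw_j=-t_0(1,x_0)$ | $D_\lambda(t_0,y_0)\Pi_\lambda$ | $(1-\lambda)\Pi'_\lambda$ |

We extract a countable real family as follows. Choose $r$, the signs, a point $u^0\in\mathbb Q^r$ and a box with rational vertices in the space of design points. Let $u$ be the solution of the constraint nearest to $u^0$, which is a Borel function of the design. Set $K_\lambda=L_\lambda=0$ if there is no solution or if the design lies outside the box. Finally keep either the real parts or the imaginary parts.

We call the resulting identities *elementary*. The balanced ones with $r=2$ and $\sigma_1=\sigma_2=1$ have the form $K_\lambda=A-\lambda B$ given by (3). We call these $(A,B)$ the *basic pairs*.

*Elimination of $q$.* Write $K_\lambda=\sum_{l=0}^dK^{(l)}\lambda^l$ with $d=r+1$. For a basic pair $(A,B)$ define

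$$
K^{A,B}=\sum_{l=0}^dK^{(l)}\otimes A^{\otimes l}\otimes B^{\otimes(d-l)},
$$

where $\otimes$ denotes a product over disjoint sets of observations. Define $L^{A,B}$ likewise. By (3), the conditional means of these kernels are $E(K_q|x)$ and $E(L_q|x)$, multiplied by the same product of $d$ conditional means of $B$. Thus $(K^{A,B},L^{A,B})$ is a Fieller pair for $\gamma$.

Our list $(A_j,B_j)_{j\ge1}$ contains all the pairs $(K^{A,B},0)$ with $K$ balanced. In case (a) we add the basic pairs. In cases (b) and (c) we add the pairs $(K^{A,B},L^{A,B})$ of the corresponding type. After rescaling and inserting zero pairs, we may assume that $A_j$ and $B_j$ are bounded by 1 and involve at most $j$ observations.

*Combining the identities.* Choose integers $k\le m$ and form $M$ pilot blocks and $N$ main blocks, all disjoint and of $m$ observations each. For block $i$, let $\mathbf A_i,\mathbf B_i\in[-1,1]^k$ be the vectors of U-statistics with kernels $(A_j)_{j\le k}$ and $(B_j)_{j\le k}$. Let $\hat a,\hat b$ be their averages over the pilot blocks, and put

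$$
\tilde\gamma=\frac{\hat a\cdot\hat b}{|\hat b|^2},\qquad
\hat G=\frac mM\sum_{\rm pilot}(\mathbf A_i-\tilde\gamma\mathbf B_i)(\mathbf A_i-\tilde\gamma\mathbf B_i)^T,
$$

$$
\hat c=(\hat G+k^{-1}{\rm Id})^{-1}\hat b,\qquad \hat J=\hat c\cdot\hat b.
$$

For a trial value $\gamma\in\Gamma$ and the main blocks $i=1,\dots,N$, define

$$
\xi_i(\gamma)=\sqrt{\frac m{N\hat J}}\;\hat c\cdot(\mathbf A_i-\gamma\mathbf B_i),\qquad S_i=\sum_{l\le i}\xi_l,\qquad T_i=\sum_{l\le i}\xi_l^2.
$$

All the $|\xi_i|$ are at most $\delta=(mk/N\hat J)^{1/2}|\hat c|(1+\max_\Gamma|\gamma|)$. Our estimator $\hat\gamma_n$ is the root of the affine function $S_N(\gamma)$, defined arbitrarily if this function is constant.

*Calibration.* Let $\nu\in(0,1)$ be the level, $\zeta$ a standard Gaussian variable, and $z$ the solution of $\Pr(|\zeta|>z)=\nu$. For $\epsilon\in(0,1)$ and $t<1$ set

$$
h(t,s)=\epsilon\nu+(1-\epsilon)\Pr\big(|s+\sqrt{1-t}\,\zeta|>z\big).
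$$

Let $\tau=\min\{i:T_i\ge1-\epsilon\}\wedge N$ and

$$
W_0=\nu,\qquad W_i=W_{i-1}+\Delta_i\xi_i,\quad i\le\tau.
$$

Here $\Delta_i$ is $\partial_sh(T_{i-1},S_{i-1})$, truncated in absolute value at $\min(W_{i-1},1-W_{i-1})/\delta$. We put $W(\gamma)=W_\tau$, and $W\equiv\nu$ if $\hat b=0$ or if the sample is too small to form the blocks. With one independent variable $\omega$, uniform on $(0,1)$, the confidence set is

$$
C_n=\{\gamma\in\Gamma:\ W(\gamma)<\omega\}.
$$

## 3 Identifiability and efficiency

From now on a star marks the true value of a Euclidean parameter. We denote by $P$ the law of $Z_1$ and by $PK$ the mean of a kernel under iid sampling.

### 3.1 Identifiability

**Identifiability condition (I).** We have $0<p_*<1$ and $\beta_*\neq0$, and the support of $H$ has at least three points.

The following notion is used twice. A *group* consists of one couple $(x_1,x_1')$ with sign $1$ in Model A, and of two couples with signs $1$ and $-1$ in Model S. A group is *good* if every $v\in V$ can be written $\sum u_j(v)w_j$ with $|u(v)|\le C_0|v|$. The sign $1$ gives $w=(0,x-x')$ and the sign $-1$ gives $w=(2,x+x')$. Under (I) we can therefore fix $C_0$ so that a group drawn from $H$ is good with positive probability.

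**Lemma 3.1.** *Under (I), some basic pair has $PB\ne0$. Moreover, in each of the cases (a), (b), (c), there is a $j$ with $PB_j\neq0$.*

*Proof.* Suppose that $PB=0$ for all basic pairs. Letting the box and $u^0$ vary, we find that for almost every design and every solution $u$ of the constraint,

$$
\varphi_0(u_2)\varphi(u_1)\big(e^{iu_1\theta_*\odot x_1}-e^{iu_1\theta_*\odot x_1'}\big)+\varphi_0(u_1)\varphi(u_2)\big(e^{iu_2\theta_*\odot x_2}-e^{iu_2\theta_*\odot x_2'}\big)=0.
$$

Take $u_1=s(x_2-x_2')$ and $u_2=-s(x_1-x_1')$. The left side is then continuous in the design, so it vanishes on $(\operatorname{supp}H)^4$. Choosing $(x_2,x_2')=(x_1,x_1')$ shows that, for every real $t$,

$$
\operatorname{Re}\big\{\overline{\varphi_0(t)}\,\varphi(t)\,e^{it\theta_*\odot x}\big\}
$$

is the same for all $x\in\operatorname{supp}H$. For small $t\neq0$ this places three distinct points of a circle on a vertical line, which is impossible. The first claim and case (a) follow.

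In cases (b) and (c), take $u^0=0$ and a design made of $R$ groups. With positive probability all of them are good and, in case (c), $x_0$ lies in a fixed bounded set. Sharing the right side of the constraint equally between the groups gives a solution of norm $O(R^{-1/2})$. For large $R$, the solution of least norm thus has all $\varphi(u_j)\ne0$.

By (4), and because $e^{i\theta_*\cdot v}\ne-1$ in case (b), we get $E(L_{q_*}|x)\neq0$ with positive probability. Hence $PL_{q_*}\ne0$ for some elementary identity, and $PL^{A,B}=(PB)^dPL_{q_*}\neq0$. $\square$

*Remark.* Equation (3) is linear in $q$, so the spurious solution $(2p_*,\theta_*/2)$ met in [19] does not arise. It also gives a nontrivial exact test from eight observations. Enumerate the basic pairs as $(A^l,B^l)_{l\ge1}$, rescaled to be bounded by 1, and reject $q=q_0$ with probability

$$
\nu+\tfrac14\nu(1-\nu)\sum_l2^{-l}(A^l-q_0B^l)^{\otimes2}\in[0,1].
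$$

The power is $\nu+\frac14\nu(1-\nu)(q_*-q_0)^2\sum_l2^{-l}(PB^l)^2$. It equals $\nu$ under the hypothesis and exceeds $\nu$ at every alternative satisfying (I).

### 3.2 Assumptions and main results

**Regularity conditions (R).**

i) $F_0$ has a density $f_0$, and $F$ has a positive absolutely continuous density $f$ with $\int f'^2/f<\infty$.

ii) $EX_1^2<\infty$, and $\theta_*$ is interior to $\Phi$ in $V$.

**Tuning conditions (T).** For large $n$, $k=\lceil\log n\rceil$, $m=k^8$, $M=\lceil\sqrt n\rceil$, $N=\lfloor n/m\rfloor-M$ and $\epsilon=1/k$.

We work in the space $L^2_0(P)$ of centered square integrable functions, with inner product $\langle\cdot,\cdot\rangle$. The *gradient* of a kernel is

$$
\dot K(\cdot)=\sum_i\{E(K\,|Z_i=\cdot)-PK\}.
$$

Along a path $P_t$ that is differentiable in quadratic mean with score $s$, the derivative of $P_tK$ at $0$ is $\langle\dot K,s\rangle$.

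Let $\ell_q$ be the density of $H(dx)\{F_0(dy)-F(dy-\theta_*\odot x)\}$ with respect to $P$. Under (I) it is bounded, and it is the score for $q$. Differentiating $P_tA=(q_*+t)P_tB$ shows that every Fieller pair for $q$ satisfies

$$
\langle\dot A-q_*\dot B,\ell_q\rangle=PB.\tag{5}
$$

Under (R), put $e=y-\theta_*\odot x$ and $g=q_*f_0(y)+p_*f(e)$. The tangent space $\mathcal T$ is the closed linear span of

$$
\chi(x),\qquad \ell_q,\qquad (\kappa\odot x)f'(e)/g,\qquad \mu(e)f(e)/g.\tag{6}
$$

Here $\kappa\in V$, the functions $\chi$ and $\mu$ are bounded and centered under $H$ and $F$ respectively, and $\mu$ is even in Model S. Linear combinations of (6) are the scores obtained by moving $H$, $q$, $\theta$ and $f$ linearly. These paths are differentiable in quadratic mean when the labels are observed, and the property survives the loss of the labels [11].

**Theorem 3.1 (Completeness).** *Under (I) and (R), the gradients of the kernels $K^{A,B}$, with $K$ balanced and $(A,B)$ basic, span a dense subspace of $\mathcal T^\perp$.*

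*Proof.* These kernels have mean zero throughout the model, so their gradients are orthogonal to $\mathcal T$.

Conversely, let $s\in L_0^2(P)$ be orthogonal to all these gradients. We must show that $s\in\mathcal T$, and we may subtract from $s$ any element of $\mathcal T$. We first arrange that $E(s|X)=0$. We then fix a basic pair with $PB\ne0$ and, using (5), subtract a multiple of $\ell_q$ so that $s\perp\dot A-q_*\dot B$.

For every law $P'$ close to $P$ in total variation we have $P'K^{A,B}=(P'B)^d\,P'K_{\lambda}$, with $\lambda=P'A/P'B$. Since $PK_{q_*}=0$, the chain rule gives

$$
\dot K^{A,B}=(PB)^d\dot K_{q_*}+(PB)^{d-1}\,\partial_\lambda PK_\lambda\big|_{q_*}\,(\dot A-q_*\dot B).
$$

Hence $s\perp\dot K_{q_*}$ for every balanced elementary identity. We prove in Section 5.1 that this forces

$$
s\,g=-(\kappa\odot x)f'(e)+\mu(e)f(e),\tag{7}
$$

where $\kappa\in V$, $\mu\in L^1(F)$, $\int\mu f=0$, and $\mu$ is even in Model S.

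The first term of (7), divided by $g$, belongs to $\mathcal T$. In particular $\mu f/g\in L^2(P)$. Put $\mu_R=\mu\mathbf 1_{|\mu|\le R}$. Since $f/g\le1/p_*$, dominated convergence shows that $(\mu_R-\int\mu_Rf)f/g\to\mu f/g$ in $L^2(P)$. Thus $s\in\mathcal T$. $\square$

Let $\psi_j=\dot A_j-\gamma_*\dot B_j$, and let $\mathcal H$ be the closed linear span of the $\psi_j$.

**Lemma 3.2.** *Assume (I) and (T), and suppose that some $\ell\in L_0^2(P)$ satisfies $\langle\psi_j,\ell\rangle=PB_j$ for all $j$. Let $\ell_*$ be its projection on $\mathcal H$ and $J=\|\ell_*\|^2$. Then $J>0$ and*

$$
\hat\gamma_n=\gamma_*+\frac1{nJ}\sum_{i=1}^n\ell_*(Z_i)+o_P(n^{-1/2}).\tag{8}
$$

*Moreover, for all $0<z'<z<z''$, with probability tending to one,*

$$
\Big[\hat\gamma_n\pm\frac{z'}{\sqrt{nJ}}\Big]\subset C_n\subset\Big[\hat\gamma_n\pm\frac{z''}{\sqrt{nJ}}\Big].\tag{9}
$$

The proof is given in Sections 5.2 to 5.4.

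**Theorem 3.2.** *Let $\gamma$ be any of the parameters (a), (b), (c).*

*i) For every $n$, every choice of the tuning constants, all design points, and all $p_*\in[0,1]$, $\theta_*\in\Phi$ and $F$ allowed by the model,*

$$
\Pr(\gamma_*\in C_n\,|\,X_1=x_1,\dots,X_n=x_n)=1-\nu.
$$

*ii) In case (a), under (I) and (T) only, $\sqrt n(\hat\gamma_n-\gamma_*)$ converges in law to $\mathcal N(0,1/J)$ for some $J\in(0,\infty)$, and (9) holds.*

*iii) Under (I), (R) and (T), the conclusions of ii) hold in all three cases, $1/J$ is the semiparametric variance bound of the model, and $\hat\gamma_n$ is efficient.*

*Comment.* Point i) covers parallel lines and all other non-identifiable configurations. Point ii) needs no moment and no density for $H$, $F$ or $F_0$. Replacing $\omega$ by a constant $\rho\in(0,1)$ gives a non-randomized set that still satisfies (9) and, by Markov's inequality, has coverage at least $1-\nu/\rho$. The set $C_n$ need not be an interval for finite $n$. Conditions (T) are chosen to keep the proof short, and we make no claim about their merits at moderate sample sizes.

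*Proof.* i) Condition on the design and on the pilot blocks. The variables $\xi_i(\gamma_*)$ are then independent and bounded by $\delta$, and they are centered by Definition 2.1. Thus $(W_{i\wedge\tau})$ is a martingale, and the truncation keeps it in $[0,1]$. Hence $\Pr(\omega\le W(\gamma_*))=EW(\gamma_*)=\nu$.

ii) By (5), Lemma 3.2 applies with $\ell=\ell_q$.

iii) Along any path in the model we have $P_tA_j=\gamma_tP_tB_j$. Choose $j$ with $PB_j\ne0$. Then $\gamma$ is differentiable, and its efficient influence function $\tilde\psi$ is the projection of $\psi_j/PB_j$ on $\mathcal T$. The difference between these two functions lies in $\mathcal T^\perp$, which is contained in $\mathcal H$ by Theorem 3.1. Therefore $\tilde\psi\in\mathcal H$.

We have $\tilde\psi\neq0$, because some path moves $\gamma$ at nonzero speed. In case (c), take $\mu(e)=\cos(t_0e)-\varphi(t_0)$.

Differentiating the same relation for an arbitrary $j$ gives $\langle\psi_j,s\rangle=PB_j\langle\tilde\psi,s\rangle$ for all $s\in\mathcal T$. Lemma 3.2 therefore applies with $\ell=\ell_*=\tilde\psi/\|\tilde\psi\|^2$, so that $1/J=\|\tilde\psi\|^2$. By (8), $\hat\gamma_n$ is asymptotically linear with influence function $\tilde\psi$, which characterizes efficiency [10, Lemma 25.23]. $\square$

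## 4 Limits of exact inference

### 4.1 Role of the known component

Suppose that $F_0$ is unknown too, and that both noises are centered. The slope of $E(Y|X)$ is $p\beta$ and the leading coefficient of $E(Y^2|X)$ is $p\beta^2$. Under (I) and moment conditions, $p$ thus remains estimable at the rate $\sqrt n$ by the method of [3]. Exact inference, in contrast, is lost entirely.

**Theorem 4.1.** *Let $F$ and $F_0$ both range over a convex class of laws containing the centered Gaussian laws. Fix $n$, $\theta$, $p_0\in(0,1)$, and either the design points or their law. If a randomized test rejects with probability $\nu$ for $p=p_0$ and all $(F,F_0)$, then it rejects with probability $\nu$ for all $p\in[0,1]$ and all $(F,F_0)$.*

*Proof.* Let $\mathcal N_R$ be the centered Gaussian law with variance $R^2$, and let $q_0=1-p_0$. Consider the conditional laws

$$
q_0\{(1-a)F_0+a\mathcal N_R\}+p_0\{(1-b)F+b\mathcal N_R\}(\cdot-\theta\odot x).
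$$

The integral of the test is a polynomial in $(a,b)$. It equals $\nu$ on $[0,1]^2$, hence on $\mathbb R^2$, where the measures may be signed. For $a=1-q/q_0$ and $b=1-p/p_0$, the measure above becomes

$$
qF_0+pF(\cdot-\theta\odot x)+(q_0-q)\{\mathcal N_R-\mathcal N_R(\cdot-\theta\odot x)\}.
$$

The total variation of the last term is bounded, and it tends to zero for each $x$ as $R\to\infty$. Passing to the limit proves the claim. $\square$

*Remark.* The proof needs the hypothesis only for $a$ and $b$ close to $0$. An arbitrarily small uncertainty on $F_0$, in total variation, is enough to make every exact test of $p$ trivial. The theorem does not rule out conservative tests.

### 4.2 The distribution function of the noise

We return to Model S with $F_0$ known. The values of $F$ are estimable at the rate $\sqrt n$ under the conditions of [3], and the values of $\varphi$ are covered by Theorem 3.2. One might expect the values of $F$ to admit exact tests too. They do not, even when $p$ and $\beta$ are given.

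**Theorem 4.2.** *Fix $n$, $p$, $\beta$, the design points or their law, $y_0>0$ and $\pi_0\in(1/2,1)$. Suppose that a randomized test rejects with probability $\nu$ for all $\alpha$ in an open interval and all symmetric absolutely continuous $F$ with $F(y_0)=\pi_0$. Then it rejects with probability $\nu$ for these $\alpha$ and all symmetric absolutely continuous $F$.*

*Proof.* Let $\nu+\Psi$ be the conditional mean of the test given the $n$ variables $\alpha+\varepsilon_i^{[1]}$. The function $\Psi$ is bounded, does not depend on $(\alpha,F)$, and may be symmetrized in its arguments. For even integrable functions $f_1,\dots,f_n$, put

$$
\Psi_\alpha(f_1,\dots,f_n)=\int\Psi(\alpha+e_1,\dots,\alpha+e_n)\prod_jf_j(e_j)\,de_j.
$$

Let $\Lambda(e)=\mathbf 1_{|e|\le y_0}-(2\pi_0-1)$, and let $\mathcal K$ be the space of even integrable $f$ with $\int\Lambda f=0$. By hypothesis and homogeneity, $\Psi_\alpha(f,\dots,f)=0$ on the nonnegative cone of $\mathcal K$. This cone spans $\mathcal K$, because $\Lambda$ takes both signs. By polarization, $\Psi_\alpha$ vanishes on $\mathcal K^n$.

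We prove by induction on $l$ that $\Psi_\alpha$ vanishes, for all $\alpha$ in the interval, whenever at most $l$ of its arguments lie outside $\mathcal K$. Assume this for some $l<n$, and fix $f_2,\dots,f_n$ with at most $l$ of them outside $\mathcal K$. The linear form $f\mapsto\Psi_\alpha(f,f_2,\dots,f_n)$ vanishes on $\mathcal K$, so it equals $Q(\alpha)\int\Lambda f$. It suffices to show that $Q=0$.

Put $\chi_\alpha(y)=\int\Psi(y,\alpha+e_2,\dots,\alpha+e_n)\prod_{j\ge2}f_j(e_j)\,de_j$. Then

$$
\chi_\alpha(\alpha+e)+\chi_\alpha(\alpha-e)=2Q(\alpha)\Lambda(e)\quad\text{for almost all }e.
$$

Translations are continuous in $L^1$. Hence $Q$ is continuous, and $\alpha\mapsto\chi_\alpha$ is continuous in the supremum norm. Given $\alpha_0$ and $\eta>0$, it follows that for almost all $(y,y')$ near $(\alpha_0+y_0,\alpha_0-y_0)$,

$$
\big|\chi_{\alpha_0}(y)+\chi_{\alpha_0}(y')-2Q(\alpha_0)\Lambda\big((y-y')/2\big)\big|\le\eta.
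$$

In this neighbourhood, consider the rectangles with sides parallel to the axes and exactly one corner in $\{y-y'>2y_0\}$. They form a set of positive measure, so for one of them the inequality holds at all four corners. The alternating sum over the corners cancels $\chi_{\alpha_0}$ and leaves $2|Q(\alpha_0)|\le4\eta$. Thus $Q=0$, and the case $l=n$ is the theorem. $\square$

## 5 Appendix

### 5.1 Solution of the linearized identities

We prove (7). Choose a version of $s$ that is conditionally integrable and centered for every $x$, and put

$$
R(u,x)=E\big(s(Z)\,e^{iu(Y-\theta_*\odot x)}\,\big|\,X=x\big),\qquad \rho_j(u)=R(u,x_j)-R(\sigma_ju,x_j').
$$

The function $R(\cdot,x)$ is continuous, vanishes at $0$, and satisfies $R(-u,x)=\overline{R(u,x)}$.

The product $\langle s,\dot K_{q_*}\rangle$ is the mean of $K_{q_*}\sum_is(Z_i)$, where the sum runs over the $2r$ observations. By (2), under the balanced constraint,

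$$
E\Big((\Pi_{q_*}-\Pi'_{q_*})\sum_is(Z_i)\,\Big|\,x\Big)=p_*^{r-1}e^{i\sum_ju_j\theta_*\odot x_j}\sum_j\rho_j(u_j)\prod_{l\ne j}\varphi(u_l).
$$

Let the box and $u^0$ vary, and use continuity in $u$. We obtain, for almost every design and simultaneously for all $u$,

$$
\sum_ju_jw_j=0\quad\Longrightarrow\quad\sum_j\rho_j(u_j)\prod_{l\neq j}\varphi(u_l)=0.\tag{10}
$$

Now draw an infinite sequence of independent groups from $H$. Almost surely, (10) holds for every finite set of couples, and infinitely many groups are good. Choose $\eta>0$ such that $\varphi$ has no zero on $[-C_0\eta,C_0\eta]$. For a good group $\mathcal G$, define the continuous function

$$
\mathcal L_{\mathcal G}(v)=\sum_{j\in\mathcal G}\frac{\rho_j(u_j(v))}{\varphi(u_j(v))},\qquad v\in V,\ |v|\le\eta.
$$

Applied to two distinct good groups, (10) gives $\mathcal L_{\mathcal G}(v)=-\mathcal L_{\mathcal G'}(-v)$. There are at least three good groups, so all the $\mathcal L_{\mathcal G}$ coincide with a single odd function $\mathcal L$.

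Applied to three good groups, (10) gives $\mathcal L(v+v')=\mathcal L(v)+\mathcal L(v')$ whenever the three vectors lie in the ball. A continuous solution of this equation is linear. Since $\mathcal L(-v)=\overline{\mathcal L(v)}$, we get $\mathcal L(v)=i\kappa\cdot v$ for some $\kappa\in V$. Deleting finitely many groups does not change $\kappa$, so $\kappa$ is almost surely constant by the zero-one law.

It remains to reach large frequencies, at which $\varphi$ may vanish. Fix a couple $j$ and $u\in\mathbb R$. Take $n_0$ good groups not containing $j$, with $|uw_j|/n_0\le\eta$, and let each of them represent the vector $-uw_j/n_0$. Dividing (10) by the nonzero factors attached to these groups, we find

$$
\rho_j(u)=-\varphi(u)\,n_0\,\mathcal L(-uw_j/n_0)=iu\varphi(u)\,\kappa\cdot w_j.
$$

Put $R_1(u,x)=R(u,x)-iu\varphi(u)\,\kappa\odot x$. We have shown that $R_1(u,x)=R_1(\sigma u,x')$ for $H^{\otimes2}$-almost all $(x,x')$, all $u$ and all $\sigma\in\Sigma$. But $R_1(\cdot,x)$ is the Fourier transform, in the variable $e$, of the integrable function $sg+(\kappa\odot x)f'(e)$. This function is therefore the same for almost all $x$, has integral zero, and is even in Model S. Writing it as $\mu f$ gives (7).

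### 5.2 Convergence of the weights

We begin the proof of Lemma 3.2. By Lemma 3.1 some $\langle\psi_j,\ell_*\rangle=PB_j$ is nonzero, so $J>0$. Below, $C$ denotes constants independent of $n$, and $\tilde O(a_n)$ stands for $O_P(a_nk^C)$.

Put $\psi=(\psi_j)_{j\le k}$, $b=(PB_j)_{j\le k}$ and $G=E\psi\psi^T$. Then $|\psi|\le Ck^{3/2}$, $|b|\le k^{1/2}$, and $|b|$ is bounded away from zero for large $n$. Hoeffding's decomposition [8] gives

$$
\mathbf A_i-\gamma_*\mathbf B_i=\frac1m\sum_{l\in\text{block }i}\psi(Z_l)+\mathbf R_i,\qquad E|\mathbf R_i|^2\le Ck^3/m^2,\tag{11}
$$

where $\mathbf R_i$ is centered and uncorrelated with the linear term. Indeed, for a symmetrized kernel of order $r\le k$, averaging over the block multiplies the variance of the component of degree $l\ge2$ by $\binom rl/\binom ml\le(k/m)^2$.

By Chebyshev's inequality, $|\hat b-b|$ and $|\hat a-\gamma_*b|$ are $\tilde O(n^{-1/4})$, and so is $\tilde\gamma-\gamma_*$. With (11), the same inequality gives

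$$
\|\hat G-G\|=O(k^3/m)+\tilde O(n^{-1/4})=O_P(k^{-5}).
$$

The vector $c=(G+k^{-1}{\rm Id})^{-1}b$ minimizes $\|\ell_*-c\cdot\psi\|^2+|c|^2/k$. Comparison with a fixed finite combination of the $\psi_j$ close to $\ell_*$ shows that this minimum tends to zero. Furthermore $|c|$ and $|\hat c|$ are at most $k^{3/2}$, and

$$
\hat c-c=(\hat G+k^{-1}{\rm Id})^{-1}\{\hat b-b+(G-\hat G)c\}=O_P(k^{-5/2}).
$$

Consequently, in probability,

$$
\|\hat c\cdot\psi-\ell_*\|\to0,\qquad \hat c\cdot b\to J,\qquad \hat J\to J,\qquad m|\hat c|^2E|\mathbf R_1|^2\to0,
$$

and $\delta=\tilde O(n^{-1/2})$.

Write $\xi_i(\gamma)=\xi_i^*-(\gamma-\gamma_*)\eta_i$, and let $S_i^*,T_i^*$ correspond to $\gamma=\gamma_*$. Given the pilot blocks, the couples $(\xi_i^*,\eta_i)$ are iid, with both coordinates bounded by $\delta$, and $\xi_i^*$ is centered. Let $E'$ denote expectation given the pilot blocks. Since $Nm/n\to1$, relation (11) and the limits above yield

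$$
S_N^*=\frac1{\sqrt{nJ}}\sum_{l=1}^n\ell_*(Z_l)+o_P(1),\qquad NE'\xi_1^{*2}=1+o_P(1),\qquad NE'\eta_1=\sqrt{nJ}\,(1+o_P(1)).\tag{12}
$$

Kolmogorov's maximal inequality then gives

$$
\max_i|S_i^*|=O_P(1),\qquad \max_i\Big|T_i^*-\frac iN\Big|=o_P(1),\qquad \max_i\Big|\sum_{l\le i}\eta_l-iE'\eta_1\Big|=\tilde O(1).\tag{13}
$$

For the middle term we used $NE'\xi_1^{*4}\le\delta^2NE'\xi_1^{*2}=o_P(1)$. As $\hat\gamma_n-\gamma_*=S_N^*/\sum_{l\le N}\eta_l$, expansion (8) follows.

### 5.3 Pathwise control of $W$

Suppose that $\delta^2\le\epsilon/2$, so that $T_\tau\le1-\epsilon/2$. The function $h$ satisfies $\partial_th+\frac12\partial_s^2h=0$ and $h(0,0)=\nu$. For $t\le1-\epsilon/2$ we have $|\partial_s^lh|\le C\epsilon^{-l/2}$, $l\le4$. Taylor's formula therefore gives, for $i\le\tau$,

$$
\big|h(T_i,S_i)-h(T_{i-1},S_{i-1})-\partial_sh(T_{i-1},S_{i-1})\,\xi_i\big|\le C\epsilon^{-2}|\xi_i|^3.
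$$

As long as no truncation has occurred, summation yields

$$
|W_i-h(T_i,S_i)|\le C\epsilon^{-2}\delta.\tag{14}
$$

Now $\min(h,1-h)\ge\epsilon\nu(1-\nu)$ and $\delta|\partial_sh|\le C\delta\epsilon^{-1/2}$. If $\delta/\epsilon^3$ is small enough, (14) thus prevents truncation at the next step, and by induction it holds up to $\tau$. Since $\delta/\epsilon^3\to0$ in probability,

$$
\sup_{\gamma\in\Gamma}\big|W(\gamma)-h(T_\tau(\gamma),S_\tau(\gamma))\big|=o_P(1).\tag{15}
$$

### 5.4 Uniform behaviour over $\Gamma$

*Values with $|\gamma-\gamma_*|\le n^{-1/4}$.* By the triangle inequality,

$$
\big|T_i(\gamma)^{1/2}-(T_i^*)^{1/2}\big|\le n^{-1/4}\sqrt N\,\delta=o_P(1).
$$

By (13), $\tau/N\to1$ and $T_\tau\to1$ in probability, uniformly over these values. Kolmogorov's inequality, applied to the last $o(N)$ terms, gives $S_\tau^*=S_N^*+o_P(1)$ uniformly. With (12) and (13) we obtain, again uniformly,

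$$
S_\tau(\gamma)=\sqrt{nJ}\,(\hat\gamma_n-\gamma)(1+o_P(1))+o_P(1).
$$

*Values with $|\gamma-\gamma_*|>n^{-1/4}$.* We always have $\tau\ge\min\{N,(1-\epsilon)/\delta^2\}$, so $N/\tau=\tilde O(1)$ uniformly. By (12) and (13), with probability tending to one, $\sum_{l\le\tau}\eta_l\ge n^{1/3}$ for all $\gamma$. Hence $|S_\tau(\gamma)|\ge n^{1/12}-O_P(1)$ uniformly over these values.

We insert both estimates into (15) and use $\epsilon\to0$. In probability, $W$ tends to $0$ uniformly on the inner interval of (9), and to $1$ uniformly outside the outer interval. Since $\omega$ is uniform on $(0,1)$, this proves (9) and completes the proof of Lemma 3.2. $\square$
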